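# Confidence Bands for a Nonparametric Instrumental Variables Estimator Whose Smoothness Constraint Binds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieve nonparametric instrumental variables estimators are often defined by minimization over a Sobolev ball, and the constraint is then ignored for inference. This paper shows that undersmoothing makes the constraint bind, and it finds the distribution that results. The setting has a scalar regressor and instrument, a trigonometric basis, a link condition on the operator, and a fixed periodic function strictly inside a known ball of order $s\ge2$. The estimation error behaves like a constrained fit to pure noise. At randomly drawn points, it is asymptotically normal with mean zero in the mildly ill-posed case. It has no normal limit in the severely ill-posed case. One bootstrap procedure, with a data-driven truncation point, gives asymptotically exact joint confidence intervals on a random grid in both cases. Their length has the order of the minimax $L_2$ rate. The procedure gives an asymptotically exact uniform band without interpolation if the function has one more derivative and, in the severely ill-posed case, $s\ge3$.

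**JEL Classification Codes:** C13, C14.

**Key words:** Bootstrap, compactness constraint, ill-posed inverse problem, instrumental variables.

## 1. Introduction

This paper studies inference about the function $g$ in

$$Y=g(X)+U,\qquad E(U|W)=0. \tag{1.1}$$

The regressor $X$ may be endogenous, $W$ is an instrument, and both take values in $[0,1]$. We observe $n$ independent copies $(Y_i,X_i,W_i)$ of $(Y,X,W)$.

Newey and Powell (2003) estimated $g$ by minimizing a sample criterion over a sieve, subject to a bound on a Sobolev norm. Blundell, Chen, and Kristensen (2007) and Horowitz (2012) developed related estimators. Horowitz and Lee (2010), hereafter HL, used Horowitz's estimator to form joint confidence intervals on a random grid, which they interpolated to obtain a band. They assume that $g$ is strictly inside the Sobolev ball, and they undersmooth to remove bias. Their analysis starts from the claim that the estimator equals its unconstrained version with probability approaching 1.

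Undersmoothing is in conflict with this claim. With $J$ series terms and a Sobolev norm of order $s$, the noise in the unconstrained estimator has a squared Sobolev norm of roughly $J^{2s}$ times its integrated variance. Undersmoothing makes this product diverge. What, then, is the distribution of the estimator as it was defined, and can it be used for inference?

We answer these questions for a trigonometric basis and a periodic $g$, with $s\geq2$ and a link condition on the operator. Over a wide range of truncation points, the constraint binds and the estimator does not depend on $J$ to first order. If the ball has radius $C_g$, the error behaves like a fit to Gaussian noise over a ball of radius $(C_g^2-\|g\|_s^2)^{1/2}$. No bias term remains at randomly drawn points. The limit is normal in the mildly ill-posed case, on a smaller scale than that of HL. In the severely ill-posed case, every limit is continuous and has tails bounded by $C\exp(-t^4/C)$, so none is normal. We give a rule for choosing $J$ and a bootstrap that yield asymptotically exact intervals on a random grid in both cases. Under additional smoothness, they yield an asymptotically exact band on a continuum.

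Work since HL has obtained Gaussian approximations for estimators that are regularized in other ways. Chen and Pouzo (2015) and Chen and Christensen (2018) regularize through an undersmoothed sieve dimension. Gagliardini and Scaillet (2012) and Babii (2020) use a deterministic penalty. The admissible tuning sequences in these papers depend on the degree of ill-posedness. Chen, Christensen, and Kankanala (2025) choose the dimension from the data and secure coverage by inflating the critical value. Their bands adapt to smoothness and cover uniformly over a class of functions. Ours use a known Sobolev bound and are justified for each fixed distribution, but their limiting coverage equals the nominal level. To our knowledge, the distribution under a binding Sobolev constraint has not been derived before. Nor do we know of a published data-driven band with exact limiting coverage in the severely ill-posed case.

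Two ingredients of the argument are known. First, the approximation error of a fixed Sobolev function is of smaller order than the worst case over the ball (Brown, Low, and Zhao 1997). Second, a norm constraint acts as a penalty with a random weight. Shang (2026) obtains risk bounds in the Gaussian sequence model by replacing that weight with a deterministic one. We make such a replacement in the mildly ill-posed case. The non-normal limit shows that it cannot be made for inference in the severely ill-posed case.

Section 2 defines the estimator, and Section 3 gives its asymptotic distribution. Section 4 selects the truncation point. Section 5 constructs the confidence intervals and bands, and Section 6 concludes. All proofs are collected in the appendix.

## 2. The Constrained Sieve Estimator

Let $\psi_1=1$, $\psi_{2k}(x)=\sqrt2\cos(2\pi kx)$ and $\psi_{2k+1}(x)=\sqrt2\sin(2\pi kx)$. Write $\|\cdot\|$ for the norm of $L_2[0,1]$, $\Psi_J$ for the span of $\psi_1,\dots,\psi_J$, and $\Pi_J$ for the projection onto $\Psi_J$. Let $H^s$ be the periodic Sobolev space with norm

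$$\|v\|_s^2:=\sum_{l=0}^s\|v^{(l)}\|^2=\sum_{j\ge1}\ell_j^2\langle v,\psi_j\rangle^2 .$$

The weights $\ell_j$ are nondecreasing, and $\ell_j\asymp j^s$. Here $\lesssim$ denotes inequality up to a constant, and $\asymp$ denotes such an inequality in both directions.

Let $f_{XW}$ be the density of $(X,W)$, and let $(Av)(w):=\int_0^1v(x)f_{XW}(x,w)dx$. The sample analogs of $Av$ and $Ag$ are

$$\hat A_Jv:=\sum_{k\le J}\Big[\frac1n\sum_{i=1}^nv(X_i)\psi_k(W_i)\Big]\psi_k,\qquad \hat m_J:=\sum_{k\le J}\Big[\frac1n\sum_{i=1}^nY_i\psi_k(W_i)\Big]\psi_k .$$

The estimator in equation (2.4) of HL is

$$\hat g_J\in\arg\min\big\{\|\hat A_Jv-\hat m_J\|:\ v\in\Psi_J,\ \|v\|_s\le C_g\big\}. \tag{2.1}$$

We say that the constraint *binds at $J$* if the minimum is positive. In that event, no solution of $\hat A_Jv=\hat m_J$ lies in the ball.

## 3. Asymptotic Distribution

This section describes $\hat g_J-g$ when $J$ is too large for truncation to provide the regularization. The distribution of $(Y,X,W)$ does not depend on $n$.

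**Assumption 3.1.** *(1) $f_{XW}$ is bounded, and the density of $W$ is bounded away from 0. (2) $E(U^2|W)$ is bounded away from 0, and $E(U^4|W)$ is bounded. (3) $g\in H^s$ and $\|g\|_s<C_g$, where the integer $s\ge2$ and the constant $C_g$ are those used in (2.1).*

**Assumption 3.2.** *Either $\mu_j=j^{-r}$ with $r>1/2$ (the mild case), or $\mu_j=e^{-cj}$ with $c>0$ (the severe case). For all sufficiently large $J$:*

*(1) $\|Av\|^2\lesssim\sum_j\mu_j^2\langle v,\psi_j\rangle^2$ for $v\in L_2[0,1]$.*

*(2) $\|\Pi_JAv\|^2\gtrsim\sum_j\mu_j^2\langle v,\psi_j\rangle^2$ for $v\in\Psi_J$.*

*(3) $\|Av-\Pi_JAv\|\lesssim\mu_JJ^{-s}\|v\|_s$ for $v\in H^s$.*

Assumption 3.2 follows from the two-sided link condition of Chen and Reiss (2011) together with condition (3.2) of HL. It does not require $A$ to be diagonal in the basis.

Define the signal-to-noise ratios $\kappa_j:=n^{1/2}\mu_j/\ell_j$, and set

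$$\begin{aligned}&N:=\lfloor n^{1/(2r+2s+1)}\rfloor,&&d:=N&&\text{in the mild case},\\ &N:=\max\{j:\kappa_j\ge1\}\sim(\log n)/(2c),&&d:=1&&\text{in the severe case}.\end{aligned}$$

Then $N^{-s}$ is the minimax $L_2$ rate over the Sobolev ball (Chen and Reiss 2011). The number of indices $j$ for which $\kappa_j$ is comparable to $\kappa_N$ is of order $d$.

Let $\mathcal J_n=\{\underline J,\dots,\bar J\}$ be a nonrandom range of truncation points.

**Assumption 3.3.** *(1) $\bar J^{1/2}\kappa_{\underline J}=o(d)$. (2) $\bar J=o(N^{s-1/2}d)$. (3) $\bar J^3(\log n)^2=o(n)$.*

Condition (1) imposes undersmoothing. Condition (2) limits the effect of estimating $A$, and condition (3) permits a Gaussian approximation to the sample moments.

*Remark 1.* In the mild case, HL take $J\asymp n^\gamma$ with $1/(2r+2s+1)<\gamma<1/(2r+2)$. Every such choice satisfies Assumption 3.3 with $\underline J=\bar J=J$. In the severe case, their choice requires the exact value of $c$. Assumption 3.3 allows $J\asymp(\log n)^\gamma$ for any $\gamma\in(1,s-1/2)$, whatever $c$ may be.

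Let $\psi:=(\psi_1,\dots,\psi_{\bar J})'$, $\Omega:=E[U^2\psi(W)\psi(W)']$ and $Z\sim\mathbf N(0,\Omega)$. Put $\tau:=(C_g^2-\|g\|_s^2)^{1/2}$, and define

$$G_n:=\arg\min\big\{\|\Pi_{\bar J}Av-n^{-1/2}\psi'Z\|:\ v\in\Psi_{\bar J},\ \|v\|_s\le\tau\big\}. \tag{3.1}$$

Thus $G_n$ is a fit to noise alone, over a ball whose radius is the part of the bound that $g$ leaves unused. With $\theta_j:=\ell_j\langle g,\psi_j\rangle$, define

$$\beta(\lambda)^2:=\sum_{j\ge1}\frac{\lambda\theta_j^2}{\kappa_j^2+\lambda},\qquad \epsilon_n:=\beta(d)+\frac{\bar J^{1/2}\kappa_{\underline J}}{d}+\frac{\bar JN^{1/2-s}}{d}+\Big[\frac{\bar J^3(\log n)^2}{nd^2}\Big]^{1/4}.$$

By dominated convergence, $\beta(\lambda)\to0$ whenever $\lambda=o(n)$. Therefore, $\epsilon_n\to0$.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold. With probability approaching 1, the constraint binds at every $J\in\mathcal J_n$. Moreover, $\|G_n\|=O_p(N^{-s})$, and $Z$ can be constructed jointly with the data so that*

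$$\max_{J\in\mathcal J_n}\Big\{\|\hat g_J-g-G_n\|_s+N^s\|\hat g_J-g-G_n\|\Big\}=O_p(\epsilon_n).$$

The next theorem describes $G_n$.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 hold.*

*(1) In the mild case, there is a mean-zero Gaussian process $\Gamma_n$ such that $\operatorname{Var}\Gamma_n(x)\asymp N^{-2s}$ uniformly over $x\in[0,1]$ and*

$$N^s\|G_n-\Gamma_n\|_\infty=O_p\big[(N^{-1}\log n)^{1/2}\big].$$

*(2) In the severe case, there is a $C<\infty$ such that, for all $t>0$,*

$$\limsup_{n\to\infty}P(N^s\|G_n\|_\infty>t)\le C\exp(-t^4/C).$$

*For each $x$, every subsequential limit in distribution of $N^sG_n(x)$ is free of atoms. Consequently, no such limit is normal.*

To pass from $L_2$ to individual points, we use the random grid of HL. Fix $L$, divide $[a,b]\subset[0,1]$ into $L$ equal cells, and draw $x_l$ uniformly from the $l$th cell, independently of everything else. For any function $f$, the mean of $\sum_lf(x_l)^2$ is at most $L\|f\|^2/(b-a)$. Hence, for any $J\in\mathcal J_n$ chosen without reference to the grid,

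$$\max_{l\le L}|\hat g_J(x_l)-g(x_l)-G_n(x_l)|=o_p(N^{-s}). \tag{3.2}$$

HL randomize the grid to avoid a null set. Here, randomization also makes the bias negligible.

*Remark 2.* Consider the mild case with $J$ as in Remark 1. By Assumptions 3.1–3.2, the variance in equation (3.4) of HL satisfies

$$\sigma_n^2(x)\asymp n^{-1}\sum_{j\le J}\mu_j^{-2}\psi_j(x)^2\asymp J^{2r+1}/n .$$

Theorem 3.1 gives $\|(\hat g_J-g)/\sigma_n\|=O_p[(N/J)^{r+1/2}]=o_p(1)$. The ratio therefore cannot be asymptotically standard normal at almost every $x$.

A design that satisfies both their assumptions and ours has $s=2$, $J\asymp n^{1/11}$, an independent standard normal $U$, and $f_{XW}(x,w)=1+\frac14\sum_{j\ge2}j^{-4}\psi_j(x)\psi_j(w)$. Thus equation (2.5) and Theorem 3.1 of HL fail for the estimator (2.1). Their proofs analyze $\hat A_J^{-1}\hat m_J$, and this remark does not bear on their conclusions for that estimator.

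## 4. Choice of the Truncation Point

Remark 2 of HL leaves a theoretical choice of $J$ open. It suggests locating the point at which the estimated variance jumps and raising that point to a power. The constraint supplies a precise substitute for the jump.

Let $\hat J_0$ be the smallest integer $J\in[(\log n)^{1/2},n]$ at which the constraint binds, with $\hat J_0=n$ if there is none. Set

$$\hat J:=\lceil\hat J_0^{4/3}\rceil,\qquad \hat g:=\hat g_{\hat J}.$$

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.2 hold. Then $\underline J=\lfloor(N/\log N)^{4/3}\rfloor$ and $\bar J=\lceil(2N\log N)^{4/3}\rceil$ satisfy Assumption 3.3, and $P(\hat J\in\mathcal J_n)\to1$.*

Theorem 3.1 is uniform over $\mathcal J_n$, so selecting $\hat J$ from the data has no first-order effect on the distribution of $\hat g$.

## 5. Bootstrap Confidence Bands

The bootstrap imitates (3.1), which requires an estimator of $\tau$. The norm of $\hat g$ is of no use for this purpose, because it equals $C_g$. We use the oversmoothed estimator

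$$\tilde g:=\arg\min_{v\in\Psi_{\hat J}}\big\{\|\hat A_{\hat J}v-\hat m_{\hat J}\|^2+n^{-1/2}\|v\|_s^2\big\},\qquad \hat\tau^2:=\max\{C_g^2-\|\tilde g\|_s^2,\,0\}.$$

Let $\varpi_1,\dots,\varpi_n$ be independent standard normal variables, drawn independently of the data. As in the score bootstrap of Chen and Christensen (2018), form

$$m^*:=\sum_{k\le\hat J}\Big[\frac1n\sum_{i=1}^n\varpi_i\{Y_i-\hat g(X_i)\}\psi_k(W_i)\Big]\psi_k .$$

Then solve

$$G_n^*\in\arg\min\big\{\|\hat A_{\hat J}v-m^*\|:\ v\in\Psi_{\hat J},\ \|v\|_s\le\hat\tau\big\}.$$

For a set $\mathcal X\subset[0,1]$, let $z_\alpha^*(\mathcal X)$ be the $1-\alpha$ quantile of $\sup_{x\in\mathcal X}|G_n^*(x)|$ conditional on the data and $\mathcal X$, where $0<\alpha<1$. The procedure uses $s$ and $C_g$. It does not use $r$, $c$, or knowledge of which case applies.

### 5.1. Joint Intervals on a Random Grid

**Theorem 5.1.** *Suppose that Assumptions 3.1–3.2 hold, and let $\mathcal X=\{x_1,\dots,x_L\}$ be the random grid with $L$ fixed. Then $z_\alpha^*(\mathcal X)=O_p(N^{-s})$ and*

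$$P\Big[\max_{l\le L}|\hat g(x_l)-g(x_l)|\le z_\alpha^*(\mathcal X)\ \Big|\ \mathcal X\Big]\to_p1-\alpha .$$

These intervals can be interpolated as in HL and Hall and Titterington (1988). No separate Lipschitz constant is needed, because $g'$ vanishes somewhere and so $\|g'\|_\infty\le\|g''\|\le C_g$. On the $l$th cell, the band is $\hat g(x_l)\pm[z_\alpha^*(\mathcal X)+C_g|x-x_l|]$.

### 5.2. A Uniform Band without Interpolation

With $L$ fixed, the interpolated band does not shrink between grid points. Additional smoothness makes the grid unnecessary.

**Theorem 5.2.** *Suppose that Assumptions 3.1–3.2 hold and $g\in H^{s+1}$. In the severe case, suppose also that $s\ge3$. Then, for any nonempty closed set $\mathcal X\subset[0,1]$,*

$$P\big[|\hat g(x)-g(x)|\le z_\alpha^*(\mathcal X)\text{ for all }x\in\mathcal X\big]\to1-\alpha .$$

*The half-width is $O_p[N^{-s}(\log n)^{1/2}]$ in the mild case and $O_p[(\log n)^{-s}]$ in the severe case.*

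No bound on $\|g\|_{s+1}$ has to be known.

## 6. Conclusions

Under the assumptions of Section 3, an undersmoothed sieve estimator is regularized by its Sobolev constraint. Noise fills the part of the bound that $g$ does not use, and it dominates the bias. The resulting distribution is asymptotically normal in the mild case but not in the severe case. A bootstrap that fits noise over a ball of the estimated remaining radius reproduces both. The coverage results hold for each fixed distribution and are not claimed uniformly over the ball. Other bases, vector regressors and finite-sample performance have not been studied here.

## Appendix A. Proofs

All statements are for sufficiently large $n$. Vectors lie in $\mathbb R^{\bar J}$, $|\cdot|$ is the Euclidean norm, $e_j$ is the $j$th unit vector, and $P_J$ retains the first $J$ coordinates. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and order relations refer to quadratic forms.

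Let $\phi:=(\psi_j/\ell_j)_{j\le\bar J}$ and $\theta:=(\theta_j)_{j\le\bar J}$. Then $\|\phi't\|_s=|t|$ and $\phi'\theta=\Pi_{\bar J}g$. Define

$$K:=n^{1/2}E[\psi(W)\phi(X)'],\qquad S_\lambda:=K'K+\lambda I,\qquad u_\lambda:=S_\lambda^{-1}K'Z,\qquad Q(\lambda):=|u_\lambda|^2,$$

and $D:=\operatorname{diag}\{(\kappa_j^2+d)^{1/2}\}$. Problem (3.1) minimizes $|Kt-Z|$ subject to $|t|\le\tau$. We repeatedly use the following fact. If a ridge solution with $\lambda>0$ has norm equal to the radius of the ball, then it is the unique constrained solution.

Let $\Lambda:=[d/M,Md]$ for an arbitrary fixed $M>1$. Bounds over $\Lambda$ may depend on $M$. They apply at any random $\lambda$ with $\log(\lambda/d)=O_p(1)$.

Assumptions 3.1–3.2 give $\Omega\asymp I$, $K'K\asymp\operatorname{diag}(\kappa_j^2)$, and $S_\lambda\asymp D^2$ on $\Lambda$. By the min-max principle, the ordered singular values of $K$ satisfy $k_j\asymp\kappa_j$. In the mild case, $\kappa_j^2\asymp d(N/j)^{2r+2s}$. In the severe case, $\kappa_N\asymp1$ and $e^c\le\kappa_j/\kappa_{j+1}\lesssim1$. Assumption 3.3(1) therefore implies $\underline J\ge N\ge d$ and $\kappa_{\underline J}^2=o(d)$.

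Put $\omega_j:=\kappa_j^{-2}$ for $j\le N$ and $\omega_j:=\kappa_j^2/d^2$ for $j>N$. Treating $j\le N$ and $j>N$ separately gives

$$\sum_j\frac{\omega_j}{\ell_j^2}\lesssim N^{-2s},\qquad\sum_j\frac{1}{\ell_j^2(\kappa_j^2+d)}\lesssim\frac{N^{1-2s}}d,\qquad\ell_j^2(\kappa_j^2+d)\gtrsim N^{2s}d. \tag{A.1}$$

In the severe case, we also have

$$\omega_j^{1/2}/\ell_j\lesssim N^{-s}e^{-c|j-N|}. \tag{A.2}$$

Write $\|f\|_*:=\|f\|_s+N^s\|f\|$. By (A.1) and the Cauchy–Schwarz inequality,

$$\|\phi't\|_*\lesssim d^{-1/2}|Dt|,\qquad\|f\|_\infty\lesssim N^{1/2-s}\|f\|_*. \tag{A.3}$$

We use two results from the literature.

- **Coupling** (Zhai 2018, Theorem 1.1). Consider $n$ i.i.d. mean-zero vectors in $\mathbb R^p$ with norms at most $R$. The quadratic Wasserstein distance between $n^{-1/2}$ times their sum and the centered normal law with the same covariance is at most $5p^{1/2}R(1+\log n)/n^{1/2}$.
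- **Nazarov's inequality** (Chernozhukov, Chetverikov, and Kato 2017, Theorem 1). Let $V\in\mathbb R^p$ be centered normal with all variances at least $\sigma^2>0$. Then $P(V\le y+\delta)-P(V\le y)\le(\delta/\sigma)(\sqrt{2\log p}+2)$ for all $y\in\mathbb R^p$ and $\delta>0$.

The proof of Theorem 3.1 rests on four lemmas. Let $u_\lambda^{(k)}$ be the $k$th derivative of $u_\lambda$ in $\lambda$, and let $\nu(w)^2:=\sum_j\omega_jw_j^2$. Set $q_n:=(\log n)^{1/2}$ in the mild case and $q_n:=1$ in the severe case.

**Lemma A.1.** *For nonrandom $w$, $\lambda>0$ and $k\le2$,*

$$\operatorname{sd}(w'u_\lambda^{(k)})\lesssim\lambda^{-k}|KS_\lambda^{-1}w|\lesssim\lambda^{-k}\max(1,d/\lambda)\,\nu(w). \tag{A.4}$$

*For $k=0,1$, uniformly over $\lambda\in\Lambda$,*

$$d^k|w'u_\lambda^{(k)}|=O_p[\nu(w)],\qquad d^k\|\phi'u_\lambda^{(k)}\|=O_p(N^{-s}),\qquad d^k\|\phi'u_\lambda^{(k)}\|_\infty=O_p(q_nN^{-s}).$$

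*Proof.* The first inequality follows from $u_\lambda^{(k)}=(-1)^kk!S_\lambda^{-k-1}K'Z$. The singular value decomposition gives

$$|KS_\lambda^{-1}w|^2\le\min\{w'(K'K)^{-1}w,\ \lambda^{-2}|Kw|^2\}.$$

Apply the first bound to $P_Nw$ and the second to $w-P_Nw$. This proves (A.4).

By (A.1), $\sup_x\nu(\phi(x))\lesssim N^{-s}$. Thus the first two stochastic bounds hold in expectation at each $\lambda\in\Lambda$, for $k\le2$. So does the third. In the severe case, this follows by summing over coordinates and using (A.2). In the mild case, Bernstein's inequality $\|f'\|_\infty\le2\pi\bar J\|f\|_\infty$ gives $\|f\|_\infty\le2\max_{i\le n}|f(i/n)|$ on $\Psi_{\bar J}$, and the bound for a maximum of $n$ normal variables applies.

Uniformity in $\lambda$ follows from $\sup_\Lambda|F|\le|F(d)|+\int_\Lambda|F'|$, which is valid for any norm. □

**Lemma A.2.** *(1) With probability approaching 1, $Q(\lambda)=\tau^2$ has a unique root $\lambda^\circ>0$, and $G_n=\phi'u_{\lambda^\circ}$. Moreover, $\log(\lambda^\circ/d)=O_p(1)$.*

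*(2) Let $F_n$ be a random, continuous, nonincreasing function on $(0,\infty)$. Suppose that $\sup_\Lambda|F_n-Q+\tau^2|=O_p(\delta_n)$ for every $M$, where $\delta_n\to0$. Then $F_n$ has a zero with probability approaching 1, and all its zeros equal $\lambda^\circ+O_p(d\delta_n)$. If the hypothesis is uniform over a family of functions, so is the conclusion.*

*Proof.* Any nonzero, nonnegative quadratic form $V$ in a centered normal vector satisfies

$$P(V\le\varepsilon EV)\le(e\varepsilon)^{1/2}. \tag{A.5}$$

Indeed, $V/EV$ is a convex combination of independent $\chi_1^2$ variables. Hence $E\exp(-tV/EV)\le(1+2t)^{-1/2}$, and Markov's inequality with $t=1/(2\varepsilon)$ gives (A.5).

Let $\zeta_j$ be the coordinates of $Z$ along the left singular vectors of $K$. Then

$$Q(\lambda)=\sum_j\frac{k_j^2\zeta_j^2}{(k_j^2+\lambda)^2},\qquad EQ(\lambda)\asymp\sum_{j\le\bar J}\min(\kappa_j^{-2},\kappa_j^2/\lambda^2).$$

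Fix $t>0$ and split the last sum where $\kappa_j^2$ crosses $td$. For large $n$, with constants that do not depend on $t$,

$$EQ(td)\asymp t^{-1-1/(2r+2s)}\ \ \text{(mild)},\qquad EQ(td)\asymp t^{-1}\ \ \text{(severe)}. \tag{A.6}$$

By Markov's inequality and (A.5), $Q(Md)<\tau^2<Q(d/M)$ except with limiting probability $O(M^{-1/2})$. Since $Q$ is strictly decreasing, part (1) follows.

On $\Lambda$, we have $-Q'(\lambda)\ge2\sum_jk_j^2\zeta_j^2/(k_j^2+Md)^3$. The terms with $N/2<j\le N$ show that the right side has mean at least of order $1/d$. By (A.5), $\inf_\Lambda(-dQ')$ is bounded away from 0 in probability. Taking first $M$ and then $R$ large, we obtain

$$F_n(\lambda^\circ-Rd\delta_n)>0>F_n(\lambda^\circ+Rd\delta_n)$$

with limiting probability arbitrarily close to 1. This proves part (2). □

Now define

$$\xi:=n^{-1/2}\sum_i\psi(W_i)U_i,\qquad\varrho_J:=n^{-1/2}\sum_i\psi(W_i)(g-\Pi_Jg)(X_i),$$

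$$\hat K_J:=P_J\Big[n^{-1/2}\sum_i\psi(W_i)\phi(X_i)'\Big]P_J,\qquad y_J:=\hat K_J\theta+P_J(\xi+\varrho_J).$$

For $v=\phi't\in\Psi_J$, we have $n^{1/2}\|\hat A_Jv-\hat m_J\|=|\hat K_Jt-y_J|$. Put

$$\eta_n:=d^{-1/2}\big(\kappa_{\underline J}+\bar J^{1/2}N^{1/2-s}\big)\le(d/\bar J)^{1/2}\epsilon_n .$$

**Lemma A.3.** *Uniformly over $J\in\mathcal J_n$, $\|(\hat K_J-K)D^{-1}\|=O_p(\eta_n)$ and $|\varrho_J|=O_p(d^{1/2}\eta_n)$. Also, $Z$ can be constructed so that $|\xi-Z|=O_p(d^{1/2}\epsilon_n)$.*

*Proof.* Let $\Delta_{kj}:=n^{-1/2}\sum_i\{\psi_k(W_i)\psi_j(X_i)-E[\psi_k(W)\psi_j(X)]\}$, so that $E\Delta_{kj}^2\le4$. By Assumption 3.2(1) and (3), $\|K-P_JKP_J\|\lesssim\kappa_J$. For every $J$,

$$\|(\hat K_J-P_JKP_J)D^{-1}\|_F^2\le\sum_{k,j\le\bar J}\frac{\Delta_{kj}^2}{\ell_j^2(\kappa_j^2+d)}.$$

The right side is $O_p(\bar JN^{1-2s}/d)$ by (A.1). This proves the first claim.

Next, $|E\varrho_J|\lesssim\kappa_J$. By the Cauchy–Schwarz inequality,

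$$\max_{J\in\mathcal J_n}|\varrho_J-E\varrho_J|^2\le C_g^2\sum_{k\le\bar J}\sum_{j>N}\Delta_{kj}^2/\ell_j^2=O_p(\bar JN^{1-2s}).$$

This proves the second claim.

For the third, truncate $U$ at level $R$ and recenter the summands of $\xi$. This changes $\xi$ and its Gaussian counterpart by $O(\bar J^{1/2}/R)$ in root mean square. Zhai's bound for the truncated sum is $O(\bar JRn^{-1/2}\log n)$. Optimizing over $R$ gives a Wasserstein distance of order at most $[\bar J^3(\log n)^2/n]^{1/4}$. □

**Lemma A.4.** *Let $\hat K$ be a matrix for which $\eta:=\|(\hat K-K)D^{-1}\|$ is sufficiently small, and let $\hat S_\lambda:=\hat K'\hat K+\lambda I$. Then, for $\lambda\in\Lambda$ and any vector $z$, $\hat S_\lambda\asymp D^2$ and*

$$|D(\hat S_\lambda^{-1}\hat K'z-u_\lambda)|\lesssim|z-Z|+\eta|Z|.$$

*Proof.* Let $B:=\hat K-K$. The first claim follows from $|Bt|\le\eta|Dt|$. Because $\lambda u_\lambda=K'(Z-Ku_\lambda)$,

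$$\hat K'z-\hat S_\lambda u_\lambda=\hat K'(z-Z-Bu_\lambda)+B'(Z-Ku_\lambda).$$

Multiply by $\hat S_\lambda^{-1/2}$. The result follows from $\|\hat S_\lambda^{-1/2}\hat K'\|\le1$, $\|\hat S_\lambda^{-1/2}B'\|\lesssim\eta$, $|Du_\lambda|\lesssim|Z|$ and $|Z-Ku_\lambda|\le|Z|$. □

*Proof of Theorem 3.1.* All bounds in this proof are uniform over $J\in\mathcal J_n$. Take $\hat K=\hat K_J$. The ridge solution $\hat\theta_\lambda:=\hat S_\lambda^{-1}\hat K'y_J$ vanishes beyond coordinate $J$ and satisfies

$$\hat\theta_\lambda-\theta=\hat S_\lambda^{-1}\hat K'(\xi+\varrho_J)-\lambda\hat S_\lambda^{-1}\theta. \tag{A.7}$$

On $\Lambda$, with probability approaching 1, $\lambda|D\hat S_\lambda^{-1}\theta|\lesssim d|D^{-1}\theta|\le d^{1/2}\beta(d)$. Since $|Z|=O_p(\bar J^{1/2})$, Lemmas A.3 and A.4 give

$$\sup_\Lambda|D(\hat\theta_\lambda-\theta-u_\lambda)|=O_p(d^{1/2}\epsilon_n). \tag{A.8}$$

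The signal and the noise are nearly orthogonal. Indeed, $\nu(\theta)\lesssim d^{-1/2}\beta(d)$, so Lemma A.1 gives $\sup_\Lambda|\theta'u_\lambda|=O_p(\epsilon_n)$. In addition, $\sup_\Lambda|u_\lambda|=O_p(1)$ and $\|g-\Pi_{\bar J}g\|_*\lesssim\beta(d)$. Hence, uniformly on $\Lambda$,

$$|\hat\theta_\lambda|^2-C_g^2=Q(\lambda)-\tau^2+O_p(\epsilon_n).$$

By Lemma A.2, with probability approaching 1 there is a $\hat\lambda=\lambda^\circ+O_p(d\epsilon_n)$ such that $|\hat\theta_{\hat\lambda}|=C_g$. Then $\hat g_J=\phi'\hat\theta_{\hat\lambda}$. The constraint binds because $\hat K'(y_J-\hat K\hat\theta_{\hat\lambda})=\hat\lambda\hat\theta_{\hat\lambda}\ne0$. Finally,

$$|D(u_{\hat\lambda}-u_{\lambda^\circ})|=|\hat\lambda-\lambda^\circ|\,|DS_{\hat\lambda}^{-1}u_{\lambda^\circ}|=O_p(d^{1/2}\epsilon_n).$$

Combining this with (A.8) and (A.3) proves the approximation. The bound on $\|G_n\|$ follows from Lemma A.1. □

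*Proof of Theorem 3.2(1).* Let $\lambda_n$ solve $EQ(\lambda_n)=\tau^2$, and put $\Gamma_n:=\phi'u_{\lambda_n}$. By (A.6), $\lambda_n\asymp N$. The matrix of the quadratic form $Q(\lambda)$ has norm at most $1/\lambda$, so $\operatorname{Var}Q(\lambda_n)\lesssim EQ(\lambda_n)/\lambda_n\lesssim1/N$. Lemma A.2 with $F_n=Q-Q(\lambda_n)$ gives $\lambda^\circ-\lambda_n=O_p(dN^{-1/2})$. The bound on $G_n-\Gamma_n$ now follows from Lemma A.1 with $k=1$.

The upper bound on the variance follows from (A.4). For the lower bound, fix $x$ and let $t:=S_{\lambda_n}^{-1}\phi(x)$. Then $\operatorname{Var}\Gamma_n(x)\asymp|Kt|^2$. Since $\psi_{2k}^2+\psi_{2k+1}^2=2$,

$$|Kt|^2+\lambda_n|t|^2=\phi(x)'t\asymp|D^{-1}\phi(x)|^2\asymp N^{-2s}.$$

In particular, $|t|\lesssim N^{-s-1/2}$. Split $\phi(x)'t$ at index $RN$ and apply the Cauchy–Schwarz inequality to each part. This gives

$$N^{-2s}\lesssim R^{r+1/2}N^{-s}|Kt|+R^{1/2-s}N^{-2s}.$$

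A sufficiently large fixed $R$ yields $|Kt|\gtrsim N^{-s}$. □

The next lemma shows that suprema of $G_n$ do not concentrate near a point. Using such a property to establish coverage follows Chernozhukov, Chetverikov, and Kato (2014). The severe case needs a separate argument, because $G_n$ is not approximately Gaussian.

**Lemma A.5.** *Let $\mathcal X_n\subset[0,1]$ be nonrandom, nonempty and closed. Let $T_n:=N^s\sup_{\mathcal X_n}|G_n|$ and $\pi_n\to0$. In the mild case, suppose that $\mathcal X_n$ has bounded cardinality or that $\pi_n(\log n)^{1/2}\to0$. Then*

$$\sup_{\vartheta\in\mathbb R}P(|T_n-\vartheta|\le\pi_n)\to0.$$

*Proof.* In the mild case, replace $G_n$ by $\Gamma_n$. If the cardinality is unbounded, also replace $\mathcal X_n$ by a $1/n$-net of at most $n+1$ of its points. By Theorem 3.2(1) and Bernstein's inequality, these replacements change $T_n$ by $o_p[(\log n)^{-1/2}]$. Nazarov's inequality, applied to the variables $\pm N^s\Gamma_n(x)$, gives the result.

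In the severe case, suppose that $P(|T_n-\vartheta_n|\le\pi_n)\ge4p>0$ along a subsequence. We may assume that $\pi_n\ge1/N$. Put $\delta:=\pi_n^{1/2}$, and let $j$ be the largest even index with $\kappa_j\ge1/\delta$. Then $\kappa_j\asymp\kappa_{j+1}\asymp1/\delta$, $j<N$ and $j/N\to1$.

At every $x$, either $|\psi_j(x)|\ge1$ or $|\psi_{j+1}(x)|\ge1$. Hence there is a nonrandom $h\in\{\pm e_j,\pm e_{j+1}\}$ for which the following event $\mathcal E_n$ has probability at least $p$:

$$|T_n-\vartheta_n|\le\delta^2,\quad\text{and}\quad\operatorname{sign}\{G_n(x)\}\,\psi(x)'h\ge1\ \text{ at some maximizer $x$ of $|G_n|$ on }\mathcal X_n .$$

Here $\operatorname{sign}(0)=1$.

Fix $t>0$, and let $Z_t:=Z+t\delta^{3/2}Kh$. The shift has length $O(\delta^{1/2})$, so the total variation distance between the laws of $Z_t$ and $Z$ tends to 0. The ridge solution for $Z_t$ is

$$u_\lambda+t\delta^{3/2}(h-\lambda S_\lambda^{-1}h).$$

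Uniformly on $\Lambda$, $|S_\lambda^{-1}h|\lesssim|D^{-1}h|\lesssim\delta$, and $h'u_\lambda=O_p(\delta)$ by Lemma A.1. The squared norm of this solution is therefore $Q(\lambda)+O_p(\delta^{5/2})$. By Lemma A.2, the shift changes the multiplier by $O_p(\delta^{5/2})$. Furthermore, (A.4) gives

$$|\phi(x)'S_\lambda^{-1}h|\le|KS_\lambda^{-1}\phi(x)|\,[h'(K'K)^{-1}h]^{1/2}\lesssim N^{-s}\delta .$$

Let $G_{n,t}$ and $T_{n,t}$ be computed from $Z_t$. The preceding bounds and Lemma A.1 yield

$$N^s\|G_{n,t}-G_n-t\delta^{3/2}\phi'h\|_\infty=O_p(\delta^{5/2}).$$

Since $N^s/\ell_j\asymp1$, there are constants $0<c_1<c_2$, independent of $t$, such that

$$\delta^{-3/2}(T_{n,t}-\vartheta_n)\in[c_1t,c_2t]$$

on $\mathcal E_n$, except with probability $o(1)$. By the total variation bound, $\delta^{-3/2}(T_n-\vartheta_n)$ also lies in $[c_1t,c_2t]$ with probability at least $p-o(1)$. Choosing more than $1/p$ values of $t$ whose intervals are disjoint gives a contradiction. □

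*Proof of Theorem 3.2(2).* Fix a large integer $m$. The constants below do not depend on $m$, although the required size of $n$ does. Let $\lambda_-:=e^{-cm/2}$ and $\lambda_+:=e^{m^2}$. By (A.6), $P[Q(\lambda_+)\ge\tau^2]\lesssim e^{-m^2}$.

For $1\le i\le m/4$, we have $k_{N+i}^2\asymp e^{-2ci}\ge\lambda_-$. Thus $Q(\lambda_-)\le\tau^2$ requires $|\zeta_{N+i}|\lesssim e^{-ci}$ for all these $i$. The joint density of these variables is at most $C^m$, because $\Omega\asymp I$. It follows that $\lambda^\circ\in[\lambda_-,\lambda_+]$ except with probability at most $Ce^{-m^2/C}$.

On that event, $|u_{\lambda^\circ}|=\tau$. Applying the Cauchy–Schwarz inequality to the coordinates with $|j-N|\le m$ gives

$$N^s\|G_n\|_\infty\lesssim m^{1/2}+V,\qquad V:=\sum_{|j-N|>m}\frac{N^s}{\ell_j}\sup_{\lambda_-\le\lambda\le\lambda_+}|e_j'u_\lambda|.$$

Bound each supremum by $|e_j'u_1|+\int_{\lambda_-}^{\lambda_+}|e_j'u_\lambda^{(1)}|d\lambda$. Minkowski's inequality, (A.4) and (A.2) then give, for $p\ge1$,

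$$(EV^p)^{1/p}\lesssim p^{1/2}(\lambda_-^{-1}+m^2)e^{-cm}\lesssim p^{1/2}e^{-cm/2}.$$

Taking $p=m^2$ shows that $P(V>1)\le e^{-m^2}$. Therefore, $\limsup_nP(N^s\|G_n\|_\infty>Cm^{1/2})\le Ce^{-m^2/C}$, which proves the tail bound.

Lemma A.5 with $\mathcal X_n=\{x\}$ excludes atoms. A normal law either has an atom or violates the tail bound. □

*Proof of Theorem 4.1.* For the stated range, the last three terms of $\epsilon_n$ have the following bounds, up to powers of $\log N$. In the mild case, $r+s-1/2>2$ and $n\ge N^6$, so they are bounded by

$$N^{-2/3},\qquad N^{5/6-s},\qquad N^{-1}. \tag{A.9}$$

In the severe case, the middle term is bounded by $N^{11/6-s}$, and the other two decrease faster than any power of $N$. Thus Assumption 3.3 holds.

That assumption also holds for the single truncation point $\lceil N\log N\rceil$. Theorem 3.1 therefore gives $P(\hat J_0\le\lceil N\log N\rceil)\to1$.

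It remains to consider $(\log n)^{1/2}\le J\le N/\log N$. Uniformly over this range, $\kappa_J/N^{1/2}\to\infty$. Let

$$V^2:=\sum_{k\le N}\Big(\xi_k^2+\sum_{j\ge1}\Delta_{kj}^2/\ell_j^2\Big)=O_p(N).$$

By Assumption 3.2(2), the leading $J\times J$ block of $K$ has smallest singular value at least of order $\kappa_J$. The corresponding block of $\hat K_J$ differs from it by at most $V$ in norm. As in Lemma A.3, $|P_J(\xi+\varrho_J)|\lesssim V+\kappa_J\|g-\Pi_Jg\|_s$. With probability approaching 1, the equation $\hat A_Jv=\hat m_J$ therefore has a solution $v_J\in\Psi_J$ for every such $J$, and

$$\|v_J-g\|_s\lesssim V/\kappa_J+\|g-\Pi_Jg\|_s=o_p(1)$$

uniformly. Since $\|g\|_s<C_g$, all these solutions lie in the ball with probability approaching 1. Hence $P(\hat J_0>N/\log N)\to1$. □

For the remaining proofs, take $\mathcal J_n$ from Theorem 4.1 and work on the event $\hat J\in\mathcal J_n$. Define

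$$\epsilon_n^*:=\epsilon_n+\beta(n^{1/2})+\bar J^{1/2}n^{-1/4},$$

which tends to 0.

**Lemma A.6.** *There is a copy $G_n^\dagger$ of $G_n$, independent of the data, such that $\|G_n^*-G_n^\dagger\|_*=O_p(\epsilon_n^*)$ under the joint law of the data and the multipliers.*

*Proof.* Take $\hat K=\hat K_{\hat J}$ and $\lambda=n^{1/2}$, so that $\tilde g=\phi'\hat\theta_\lambda$. The first term in (A.7) has norm at most $\lambda^{-1/2}|\xi+\varrho_{\hat J}|=O_p(\bar J^{1/2}n^{-1/4})$. By Lemma A.4, $\hat S_\lambda\ge(\hat S_d+\lambda I)/2\gtrsim\operatorname{diag}(\kappa_j^2+\lambda)$ with probability approaching 1. The squared norm of the second term is then at most $\lambda\theta'\hat S_\lambda^{-1}\theta\lesssim\beta(\lambda)^2$. Therefore, $\hat\tau^2=\tau^2+O_p(\epsilon_n^*)$.

Let $\xi^*:=n^{-1/2}\sum_i\varpi_i\{Y_i-\hat g(X_i)\}\psi(W_i)$, and let $\xi^0$ be the same sum with $U_i$ in place of the residual. Theorem 3.1 and (A.3) give $\|\hat g-g\|_\infty=O_p(N^{1/2-s})$. Computing the conditional second moment shows that

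$$|\xi^*-\xi^0|=O_p(\bar J^{1/2}N^{1/2-s})=O_p(d^{1/2}\eta_n).$$

Given the data, $\xi^0\sim\mathbf N(0,\Omega_n)$, where $\Omega_n:=n^{-1}\sum_iU_i^2\psi(W_i)\psi(W_i)'$. Write $\xi^0=\Omega_n^{1/2}\chi$ with $\chi$ standard normal and independent of the data, and put $Z^\dagger:=\Omega^{1/2}\chi$. Because $\Omega\asymp I$,

$$\|\Omega_n^{1/2}-\Omega^{1/2}\|_F\lesssim\|\Omega_n-\Omega\|_F=O_p(\bar Jn^{-1/2}).$$

It follows that $|\xi^*-Z^\dagger|=O_p(d^{1/2}\epsilon_n)$.

Define $u_\lambda^\dagger$ and $G_n^\dagger$ from $Z^\dagger$. Lemma A.4 gives

$$\sup_{\lambda\in\Lambda}|D(\hat S_\lambda^{-1}\hat K'\xi^*-u_\lambda^\dagger)|=O_p(d^{1/2}\epsilon_n).$$

Apply Lemma A.2, with $Z^\dagger$ in place of $Z$, to $F_n(\lambda)=|\hat S_\lambda^{-1}\hat K'\xi^*|^2-\hat\tau^2$ and $\delta_n=\epsilon_n^*$. The last step of the proof of Theorem 3.1 then gives the result. □

*Proof of Theorems 5.1 and 5.2.* Let $\hat T$, $T$, $T^*$ and $T^\dagger$ be $N^s$ times the suprema over $\mathcal X$ of $|\hat g-g|$, $|G_n|$, $|G_n^*|$ and $|G_n^\dagger|$. We first find a sequence $\pi_n$ that is admissible in Lemma A.5 and satisfies

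$$P(|\hat T-T|>\pi_n)+P(|T^*-T^\dagger|>\pi_n)\to0. \tag{A.10}$$

For the random grid, Theorem 3.1, Lemma A.6 and the argument for (3.2) show that both differences are $O_p(\epsilon_n^*)$. Take $\pi_n=(\epsilon_n^*)^{1/2}$.

Under the conditions of Theorem 5.2, $\sum_jj^2\theta_j^2<\infty$. Also, $j\kappa_j$ is decreasing up to constants. Thus, whenever $\kappa_m^2\ge\lambda$,

$$\beta(\lambda)^2\lesssim\sup_jj^{-2}\min(1,\lambda/\kappa_j^2)\lesssim m^{-2}.$$

For $\lambda=n^{1/2}$, we may take $m\asymp n^{1/(4r+4s)}\ge N^{1/2+1/(4r+4s)}$ in the mild case and $m\asymp N$ in the severe case. Moreover, $\beta(d)\le\beta(n^{1/2})$ and $\bar J^{1/2}n^{-1/4}=O(N^{-2/3})$. Together with (A.9) and its severe-case counterpart for $s\ge3$, these bounds give $\epsilon_n^*=O(N^{-1/2-\iota})$ for some $\iota>0$. By (A.3), both differences in (A.10) are $O_p(N^{-\iota})$. Take $\pi_n=N^{-\iota/2}$.

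Let $F$ be the distribution function of $T$ given $\mathcal X$. It is also that of $T^\dagger$ given the data and $\mathcal X$. Lemma A.5 allows arbitrary sequences of sets, so it holds uniformly over grids of size $L$. With (A.10) and Markov's inequality, it gives

$$\sup_t|P(\hat T\le t\,|\,\mathcal X)-F(t)|=o_p(1),\qquad\sup_t|P(T^*\le t\,|\,\text{data},\mathcal X)-F(t)|=o_p(1).$$

It also shows that the largest jump of $F$ tends to 0.

For any small $\varepsilon>0$, $N^sz_\alpha^*(\mathcal X)$ therefore lies between the $1-\alpha-\varepsilon$ and $1-\alpha+\varepsilon$ quantiles of $F$ with probability approaching 1. The coverage probability given $\mathcal X$ is then within $\varepsilon+o_p(1)$ of $1-\alpha$. Since $\varepsilon$ is arbitrary, the coverage claims follow. The bounds on the half-width follow from the same quantile comparison and Lemma A.1. □
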